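# Exact finite-sample minimax estimation of a signal amplitude under large one-sided contamination of known frequency

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The one-sided Huber estimator used for cell extraction in Ca²⁺ imaging is known to minimize the worst-case asymptotic variance among monotone M-estimators. We solve the minimax problem at every sample size and among all estimators, for the probability of missing a single regression coefficient by more than a given tolerance. We assume a known, positive, log-concave baseline noise density, and that observations are contaminated independently with known probabilities. Contaminated noise values must be at least $\kappa$, which for Gaussian noise is the threshold of the asymptotic theory; otherwise they may be adversarial. For Gaussian noise, the exact solution is a one-sided Huber estimator with explicit thresholds strictly below $\kappa$. In the Gaussian location model with a fixed tolerance, using $\kappa$ itself raises the worst-case error probability by a factor exponential in the sample size. For regression with Gaussian baseline noise, $n$ observations and $p$ coefficients, we determine the minimax error probability for every design up to an explicit factor of order $n^{4p}$.

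## INTRODUCTION

Fluorescence from neuropil and neighboring cells adds large positive errors to some pixels of a Ca²⁺ movie. Inan and colleagues [1,2] modeled the resulting noise as $(1-\epsilon)\Phi+\epsilon H$, where $H$ is any distribution on $[\kappa,\infty)$ and

$$\Phi(\kappa)+\frac{\phi(\kappa)}{\kappa}=\frac1{1-\epsilon}.\tag{1}$$

Following Huber [3], they showed that the score $\min(z,\kappa)$ has the smallest worst-case asymptotic variance among monotone scores, namely $V=[(1-\epsilon)\Phi(\kappa)]^{-1}$ (Proposition 1 of Ref. 1). This theorem underlies the EXTRACT algorithm. However, a cell covers a limited number of pixels, and the theorem does not identify the best estimator at any finite sample size.

Other treatments of asymmetric contamination are also asymptotic [4,5]. The closest finite-sample result is Huber's theory of robust confidence limits [6], which rests on least favorable pairs for testing [7] and was extended to simple regression by Rieder [8]. That theory minimizes the larger of the worst-case overshoot and undershoot probabilities. It determines the minimax probability of an error in *either* direction, which governs the coverage of an interval, only within a factor of two. Exact results for the two-sided criterion are available for a single observation with an uncertain noise distribution [9] and for regression with uncontaminated Gaussian noise [10].

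Here we solve the two-sided problem exactly in the model of Ref. 1, and more generally for one-component regression with log-concave baseline noise. Turning a clipped likelihood ratio test into an estimator is Huber's idea [6]. The new step is to realize the least favorable pair as two translates of a *single* admissible noise distribution, which allows the testing bound to be chained along a lattice of parameter values. Lattice priors are a classical tool for fixed-width intervals [9,11]. Distributions built by a similar shift recurrence appear in differential privacy, as the staircase and canonical noise distributions [12,13].

## RESULTS

### A limitation of the asymptotic theory: the worst-case mean squared error is infinite

In the location model of Ref. 1, all $n$ observations are contaminated with probability $\epsilon^n$. As a result, every estimator has infinite worst-case mean squared error at every $n$ (**Methods**, Proposition 2). We therefore fix a tolerance $a>0$ and study the worst-case value of $\mathbb P(|\hat\beta-\beta|>a)$.

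### A one-sided Huber estimator with lowered thresholds is exactly minimax

Consider the regression $y_i=x_i\beta+\sigma_i$, in which $x_i$ is a cell's known spatial weight at pixel $i$. Each pixel is contaminated independently with known probability $\epsilon$. Clean noise values are standard normal. Contaminated values are at least $\kappa$ and may depend on the pixel, on $\beta$ and on all other noise values.

For $u>0$, let $k(u)$ be the unique solution of

$$2uk=\log\frac{1-(1-\epsilon)\Phi(k-u)}{1-(1-\epsilon)\Phi(k+u)},\tag{2}$$

and set $k_i=k(a|x_i|)$. The smallest root $t$ of

$$\sum_i x_i\min(y_i-x_it,\;k_i)=0$$

is minimax among all estimators, for every $n$, $a$ and nonzero design (Proposition 1). The minimax error probability is

$$r=\mathbb E\min\Big\{1,\ \exp\Big(2a\sum_i x_i\min(\xi_i-ax_i,\;k_i)\Big)\Big\},\tag{3}$$

where the $\xi_i$ are independent with law $(1-\epsilon)\mathcal N(0,1)+\epsilon\delta_{+\infty}$. Thus, an interval of width $2a$ with guaranteed coverage $1-\delta$ exists if and only if $r\le\delta$. Proposition 1 also covers pixel-dependent contamination probabilities and positive log-concave noise densities.

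### The asymptotic threshold is the limit of zero tolerance

The thresholds satisfy $0<k(u)<\kappa$ and $k(u)=\kappa(1-u^2/6)+O(u^3)$. In the Gaussian location model ($x_i=1$) with $a=\tau/\sqrt n$, formula (3) converges to $2\Phi(-\tau/\sqrt V)$, which recovers the constant of Ref. 1. For fixed $a$, however, the threshold $\kappa$ loses a factor exponential in $n$ (Proposition 2).

In the same model, suppose that contaminated values are instead bounded below by a floor $\alpha$. Formula (3) remains the minimax value for all $n$ exactly when $|\alpha-k(a)|\le a$ (Proposition 3). Hence $\kappa$ is the only floor for which it holds at all sample sizes and tolerances.

### One-component problems control regression with many cells

For non-overlapping cells, the minimax probability of misestimating at least one amplitude is exactly $1-\prod_j(1-r_j)$, where $r_j$ is the value (3) for cell $j$. For $p$ arbitrarily overlapping cells with Gaussian baseline noise, it lies between $R_*$ and $8[166n^4\log(e/\epsilon)]^pR_*$, where $R_*$ is the risk of the hardest one-component subproblem (Proposition 4). This identifies the optimal error exponent whenever $\epsilon$ is fixed and $p\log n=o(\log(1/R_*))$.

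## DISCUSSION

### One noise distribution maximizes both kinds of error

Under unrestricted contamination, overshoot and undershoot are maximized by outliers on opposite sides. In the one-sided model, sufficiently large positive outliers maximize both at once. This is why the two-sided criterion has an exact solution, and why the guarantee tolerates arbitrary dependence among the contaminated values.

The result also supports the use of the one-sided Huber loss on small samples, since only its threshold needs to change. When $a$ is of order $n^{-1/2}$, that change is of order $1/n$. It matters more for few observations or very small error probabilities.

### Outlook

The baseline noise law and contamination probabilities must be known, as in the theorem of Ref. 1, and we have not tested the thresholds on imaging data. We do not determine the exact risk for floors outside the stated range or for overlapping cells. For the estimator in Proposition 4, we claim neither computational efficiency nor sharpness of the prefactor.

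## METHODS

### Mathematical variables

We observe $y_i=x_i\beta+\sigma_i$ for $i=1,\dots,n$, with known real $x_i$, not all zero. Terms with $x_i=0$ are omitted from all sums and products. Let $Z_i$ have a positive log-concave density $g_i$ on $\mathbb R$, and let $B_i$ be Bernoulli with mean $\epsilon_i\in(0,1)$. These $2n$ variables are independent, and $g_i,\epsilon_i$ are known.

Given floors $\alpha_i$, the noise is *admissible* if

$$\sigma_i=Z_i\ \text{ when }B_i=0,\qquad \sigma_i\ge\alpha_i\ \text{ when }B_i=1.$$

Its joint law is otherwise unrestricted. We put $\xi_i=Z_i$ when $B_i=0$ and $\xi_i=+\infty$ when $B_i=1$. The *worst-case risk* of a possibly randomized estimator $T$ is the supremum of $\mathbb P(|T-\beta|>a)$ over $\beta$ and admissible noise.

### Standard results used in the proofs

**Chernoff's theorem** [14]. For positive probability densities $q_0,q_1$,

$$\Big(\int\min(q_0^{\otimes n},q_1^{\otimes n})\Big)^{1/n}\to\min_{0\le s\le1}\int q_0^{1-s}q_1^s.$$

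**Cramér's theorem** [15]. If i.i.d. variables $X_i$ have an everywhere finite moment generating function and take both signs with positive probability, then $\mathbb P(\sum_{i\le n}X_i>0)^{1/n}\to\min_{\lambda\ge0}\mathbb Ee^{\lambda X_1}$.

**Hyperplane counting** [16]. A list of $N$ affine inequalities on $\mathbb R^p$, each strict, has at most $\sum_{j\le p}\binom Nj\le(N+1)^p$ truth patterns.

### Construction of the Least Favorable Noise

We drop the index $i$ and define the survival and hazard functions of $\xi$:

$$G(z)=\epsilon+(1-\epsilon)\int_z^\infty g,\qquad h=\frac{(1-\epsilon)g}{G}=-(\log G)'.$$

The function $h$ is positive and continuous and vanishes at $\pm\infty$. Let $\kappa$ be a maximizer; Lemma 2 shows that this agrees with (1) for Gaussian noise.

Fix $u>0$. The difference $h(k+u)-h(k-u)$ is non-negative at $k=\kappa-u$ and non-positive at $k=\kappa+u$. We can therefore choose $k=k(u)$ with

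$$h(k-u)=h(k+u),\qquad |k-\kappa|\le u.\tag{4}$$

The first condition says that

$$q:=\frac{g(k+u)}{g(k-u)}=\frac{G(k+u)}{G(k-u)}<1.\tag{5}$$

Define

$$\lambda_u(z)=\log\frac{g(z-u)}{g(z+u)},\qquad \psi_u(z)=\lambda_u(\min(z,k)).$$

Both functions are continuous and, by log-concavity, non-decreasing. We have $\psi_u(+\infty)=-\log q>0$. Also, $\psi_u(z)<0$ for sufficiently negative $z$, because $g$ is strictly increasing on a left half-line.

We now continue the clean density by repeating one arc of length $2u$ with geometrically decreasing weights:

$$f_u(z)=(1-\epsilon)g(z)\quad(z\le k+u),\qquad f_u(z+2u)=qf_u(z)\quad(z>k-u).$$

**Lemma 1.** *The function $[f_u-(1-\epsilon)g]/\epsilon$ is a probability density supported on $[k+u,\infty)$, and*

$$\log\frac{f_u(z-u)}{f_u(z+u)}=\psi_u(z)\quad\text{for all }z.\tag{6}$$

**Proof:**

Summing over the arcs and using (5),

$$\int f_u=1-G(k-u)+\frac{G(k-u)-G(k+u)}{1-q}=1.$$

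For $z>k-u$, monotonicity of $\lambda_u$ gives $g(z+2u)\le qg(z)$. Induction over the arcs yields $f_u\ge(1-\epsilon)g$, which proves the first claim.

If $z\le k$, both arguments in (6) are at most $k+u$, so the left side is $\lambda_u(z)$. If $z>k$, the recurrence makes it $-\log q=\lambda_u(k)$. ∎

### The Exact Minimax Estimator

For observation $i$, apply this construction to $(g_i,\epsilon_i)$ with $u_i=a|x_i|$, obtaining $\kappa_i,k_i,\psi_i$ and $f_i$. Define

$$S(t)=\sum_i\operatorname{sgn}(x_i)\,\psi_i(y_i-x_it),\qquad \hat\beta=\sup\{t:S(t)>0\},$$

$$W_\pm=\sum_i\operatorname{sgn}(x_i)\,\psi_i(\xi_i\mp ax_i).$$

The function $S$ is continuous and non-increasing. It is positive near $-\infty$ and negative near $+\infty$. Hence $\hat\beta$ is finite, and $\hat\beta>t$ if and only if $S(t)>0$.

**Proposition 1.** *Suppose that $|\alpha_i-k_i|\le u_i$ for each $i$ with $x_i\neq0$. By (4), this holds for every $a>0$ when $\alpha_i=\kappa_i$. Then $\hat\beta$ minimizes the worst-case risk among all estimators, and the minimum is*

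$$r=\mathbb P(W_+>0)+\mathbb P(W_-\le0)=\mathbb E\min(1,e^{W_+}).\tag{7}$$

*The lower bound holds even when $\beta\ge0$ and the $\sigma_i$ are known to be independent with densities $f_i$.*

**Proof:**

*Upper bound.* At a contaminated observation, $\sigma_i+u_i\ge\alpha_i+u_i\ge k_i$. Therefore

$$\psi_i(\sigma_i+u_i)=\psi_i(+\infty),\qquad \psi_i(\sigma_i-u_i)\le\psi_i(+\infty).$$

Applying these relations according to the sign of $x_i$ gives, for every realization,

$$S(\beta+a)\le W_+,\qquad S(\beta-a)\ge W_-.\tag{8}$$

Thus $\hat\beta>\beta+a$ implies $W_+>0$, and $\hat\beta\le\beta-a$ implies $W_-\le0$. The worst-case risk of $\hat\beta$ is at most the sum of probabilities in (7).

*Identification of the value.* Take the $\sigma_i$ independent with densities $f_i$. By Lemma 1, contaminated values are then at least $k_i+u_i\ge\alpha_i$. This noise is admissible, and both inequalities in (8) are equalities.

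Let $L_t(\mathbf y)=\prod_if_i(y_i-x_it)$, and let $\mathbb P_t$ be the corresponding law. By (6), $L_{t+a}/L_{t-a}=e^{S(t)}$. Consequently,

$$\begin{aligned}\int\min(L_{t-a},L_{t+a})&=\mathbb P_{t-a}(S(t)>0)+\mathbb P_{t+a}(S(t)\le0)\\&=\mathbb P(W_+>0)+\mathbb P(W_-\le0).\end{aligned}\tag{9}$$

The same integral equals $\mathbb E_{t-a}\min(1,e^{S(t)})=\mathbb E\min(1,e^{W_+})$, which proves the identity in (7).

*Lower bound.* Let $T$ be any estimator. The laws $\mathbb P_t$ are mutually absolutely continuous, so the atoms of $T$ form one countable set that does not depend on $t$. Choose $\beta_0>0$ such that, with $\beta_j=\beta_0+2aj$, no point $\beta_j\pm a$ is an atom.

The events $\{|T-\beta_j|<a\}$ are disjoint. For non-negative numbers $b_0,\dots,b_J$,

$$\max_jb_j\le b_0+\sum_{j=1}^J(b_j-b_{j-1})_+=\sum_{j=0}^Jb_j-\sum_{j=1}^J\min(b_{j-1},b_j).$$

Together with (9), this gives

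$$\sum_{j=0}^J\mathbb P_{\beta_j}(|T-\beta_j|\le a)\le\int\max_{0\le j\le J}L_{\beta_j}\le J+1-Jr.\tag{10}$$

Hence the risk at some $\beta_j$ is at least $rJ/(J+1)$. Letting $J\to\infty$ completes the proof. ∎

**Corollary.** *Suppose that the observations form $p$ disjoint groups, each with its own coefficient and each satisfying the hypotheses of Proposition 1 with value $r_j$. The minimax probability that some coefficient is missed by more than $a$ is $1-\prod_j(1-r_j)$.*

**Proof:**

The events $\{W_+\le0<W_-\}$ of the different groups are independent and have probabilities at least $1-r_j$. With (8), this gives the upper bound. For the lower bound, use a product of lattices that avoid the atoms of each coordinate of the estimator. The maximum likelihood over this grid factorizes over groups. By (10), the average success probability is at most $\prod_j[1-r_jJ/(J+1)]$. Let $J\to\infty$. ∎

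### Thresholds for Gaussian Noise

From here on, $g_i=\phi$ and $\epsilon_i=\epsilon$. Then $\psi_u(z)=2u\min(z,k)$, so (5) becomes (2) and (7) becomes (3).

**Lemma 2.** *The maximizer $\kappa$ is unique and solves (1). The solution $k(u)$ of (2) is unique, lies in $(0,\kappa)$ and equals $\kappa(1-u^2/6)+O(u^3)$ as $u\to0$. The function $m(u)=2uk(u)$, with $m(0)=0$, is continuous, strictly increasing and less than $\log(1/\epsilon)$.*

**Proof:**

Differentiation gives $h'(z)=h(z)(h(z)-z)$. The function $h(z)-z$ changes sign and has derivative $-1$ at each of its zeros, so it has exactly one zero. Thus $h$ strictly increases up to this point and strictly decreases afterwards. The point is $\kappa$, and $h(\kappa)=\kappa$ rearranges to (1).

Strict unimodality shows that $h(k-u)=h(k+u)$ has exactly one solution, and that

$$m(u)=\int_{k-u}^{k+u}h=\max_t\int_{t-u}^{t+u}h.$$

The claims about $m$ follow because $0<h\le\kappa$ and $\int h=\log(1/\epsilon)$.

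The display also shows that $k$ is the average of $h$ over $[k-u,k+u]\subset[\kappa-2u,\kappa+2u]$. Hence $0<k<\kappa$. Averaging $h(z)=\kappa-\kappa(z-\kappa)^2/2+O(|z-\kappa|^3)$ gives first $k-\kappa=O(u^2)$ and then the stated expansion. ∎

### Comparison with the Asymptotically Optimal Estimator

In this section and the next, $x_i=1$ and $k=k(a)$, and we write $r_n(a)$ for (7). The least favorable noise is i.i.d. with density $f_a$, so it belongs to the class of Ref. 1. Put $q_0(z)=f_a(z+a)$ and $q_1(z)=f_a(z-a)$. Integrating separately below and above $k$ gives

$$A(s):=\int q_0^{1-s}q_1^s=(1-\epsilon)e^{-2s(1-s)a^2}\Phi\big(k+(1-2s)a\big)+G(k+a)^{1-s}G(k-a)^s.$$

Let $A_*=\min_{0\le s\le1}A(s)$, which is less than $1$.

**Proposition 2.** *In the Gaussian location model with floor $\kappa$:*

1. *Every estimator has infinite worst-case mean squared error.*
2. *For each $\tau>0$, $r_n(\tau/\sqrt n)\to2\Phi(-\tau/\sqrt V)$.*
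3. *Every non-randomized, translation-equivariant minimax estimator equals $\hat\beta$ almost everywhere.*
4. *For fixed $a$, $r_n(a)^{1/n}\to A_*$. The worst-case risk $r_n^\kappa(a)$ of the M-estimator with score $\min(z,\kappa)$ satisfies $\liminf_n r_n^\kappa(a)^{1/n}>A_*$.*

**Proof:**

*Part 1.* When all observations are contaminated, $W_+>0$. Hence $r_n(a)\ge\epsilon^n$, and the worst-case mean squared error is at least $a^2\epsilon^n$ for every $a$.

*Part 2.* The smooth function

$$\mathbb E\min(\xi-t,k)=k-(1-\epsilon)\big[(k+t)\Phi(k+t)+\phi(k+t)\big]$$

vanishes at $(t,k)=(0,\kappa)$, where its $t$-derivative is $-1/V$. By Lemma 2, $\min(\xi\mp a,k(a))$ therefore has mean $\mp a/V+O(a^2)$. As $a\to0$, its third absolute moment stays bounded and its variance tends to

$$(1-\epsilon)[\Phi(\kappa)-\kappa\phi(\kappa)]+\kappa^2G(\kappa)=1/V.$$

By Lyapunov's central limit theorem, each probability in (7) tends to $\Phi(-\tau/\sqrt V)$.

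*Part 3.* Level sets of an equivariant estimator are null, by Fubini's theorem. In particular, $\{S(0)=0\}=\{\hat\beta=0\}$ is null; the root of $S$ is unique because $k>0$. If $T$ is equivariant and minimax, then

$$\mathbb P_{-a}(T>0)+\mathbb P_a(T\le0)=\mathbb P_0(|T|>a)\le r_n(a).$$

By (9), the left side equals $r_n(a)$ plus the integral of $|L_a-L_{-a}|$ over the symmetric difference of $\{T>0\}$ and $\{\hat\beta>0\}$. That difference is therefore null. Translating by every rational number gives $T=\hat\beta$ almost everywhere.

*Part 4.* The first limit follows from (9) and Chernoff's theorem. For the second, write $\psi(z)=\min(z,\kappa)$. Then $r_n^\kappa(a)$ is at least both $\mathbb P_{-a}(\sum\psi(y_i)>0)$ and $\mathbb P_a(\sum\psi(y_i)<0)$. If the claim failed, Cramér's theorem would give $\lambda,\mu\ge0$ with

$$\int q_0e^{\lambda\psi}\le A_*,\qquad\int q_1e^{-\mu\psi}\le A_*.$$

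Both parameters are positive because $A_*<1$. For $s=\lambda/(\lambda+\mu)$, Hölder's inequality gives

$$A_*\le A(s)=\int(q_0e^{\lambda\psi})^{1-s}(q_1e^{-\mu\psi})^s\le A_*.$$

Equality forces $q_1/q_0$ to be proportional to $e^{(\lambda+\mu)\psi}$ almost everywhere. On the non-empty interval $(k,\kappa)$, the first function is constant and the second is strictly increasing, a contradiction. ∎

### The Exact Range of Contamination Floors

**Proposition 3.** *Let $R_n(a,\alpha)$ be the minimax risk in the Gaussian location model with floor $\alpha$.*

1. *If $|\alpha-k|\le a$, then $R_n(a,\alpha)=r_n(a)$ for all $n$.*
2. *If $\alpha>k+a$, then $R_n(a,\alpha)<r_n(a)$ for all $n\ge2$.*
3. *If $\alpha<k-a$, then $\liminf_n[R_n(a,\alpha)/r_n(a)]^{1/n}>1$.*

**Proof:**

Part 1 is Proposition 1.

*Part 2.* The upper bound (8) still holds. Let $z_i=y_i-\hat\beta$. Since $\sum\min(z_i,k)=0$, we have $\bar y-\hat\beta=\bar z\ge0$, with strict inequality if $\max z_i>k$. Set $T=\bar y$ on the event $E=\{\max z_i<\alpha-a\}$, and $T=\hat\beta$ elsewhere.

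If $E$ occurs and some observation is contaminated, then $\bar y\ge\hat\beta>\beta+a$, so both estimators fail. Their risks can therefore differ only through uncontaminated samples.

Conditionally on no contamination, $\bar y\sim\mathcal N(\beta,1/n)$ is independent of the translation-invariant vector $\mathbf z$. Given $\mathbf z$, the estimator $\bar y$ has strictly greater coverage than $\bar y-\bar z$ whenever $\bar z>0$. For $n\ge2$, the open set $\{k<\max z_i<\alpha-a\}$ is non-empty: take $y_1\in(k,\alpha-a)$ and all other $y_i=-k/(n-1)$. Thus $T$ lowers the risk by a positive amount that depends on neither $\beta$ nor the contamination.

*Part 3.* Choose compact intervals $I\subset(\alpha+a,k)$ and $I'\subset(k+2a,k+4a)$ of equal positive length, and put

$$\tilde q_1=q_1+\eta(\mathbf 1_I-\mathbf 1_{I'}).$$

On $I'$, the difference $q_1(z)-(1-\epsilon)\phi(z-a)$ is continuous and positive. Hence $\tilde q_1(\cdot+a)$ is an admissible noise density for small $\eta>0$. Since $q_1/q_0=e^{2a\min(z,k)}$, for small $\eta$ the ratio $w=\tilde q_1/q_0$ also satisfies $\sup_Iw<\inf_{I'}w$.

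Let $\tilde A(s)=\int q_0^{1-s}\tilde q_1^s$. For $0<s<1$, concavity of $t\mapsto t^s$ gives

$$A(s)\le\tilde A(s)-s\eta\Big(\int_Iw^{s-1}-\int_{I'}w^{s-1}\Big)<\tilde A(s).$$

Since $\tilde A$ is continuous and equals $1$ at both endpoints, $\min\tilde A>A_*$.

For any estimator, choose a point $t$ that is not one of its atoms. Compare $\beta=t-a$ under noise density $f_a$ with $\beta=t+a$ under noise density $\tilde q_1(\cdot+a)$. The two risks sum to at least $\int\min(q_0^{\otimes n},\tilde q_1^{\otimes n})$. Chernoff's theorem and Proposition 2 complete the proof. ∎

### Regression with Overlapping Cells

Let $\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\sigma$, where $\mathbf X$ is any $n\times p$ matrix with rows $\mathbf x_i$. The baseline noise is standard normal and the floor is $\kappa$. For a nonzero matrix $\mathbf C$ with $p$ columns, let $R$ be the minimax value of $\mathbb P(\|\mathbf T-\mathbf C\boldsymbol\beta\|_\infty>a)$. This covers both a single contrast and all coefficients at once. Define

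$$\ell(z,u)=2u\min(z-u,k(|u|)),\qquad\ell(z,0)=0,$$

$$W(\mathbf u)=\sum_i\ell(\xi_i,u_i),\qquad r(\mathbf u)=\mathbb E\min(1,e^{W(\mathbf u)}),\qquad R_*=\sup_{\|\mathbf C\mathbf v\|_\infty\ge a}r(\mathbf X\mathbf v).$$

The estimator below combines pairwise tests, a device of Le Cam and Birgé (see Ref. 17).

**Proposition 4.** *Let $\Lambda=\log(e/\epsilon)$. In this model, for all $n,p,\mathbf X,\mathbf C$ and $a>0$,*

$$R_*\le R\le8\,(166\,n^4\Lambda)^p\,R_*.$$

**Proof:**

*Lower bound.* Suppose that $|(\mathbf C\mathbf v)_j|\ge a$, and restrict to $\boldsymbol\beta=t\mathbf v$. Whenever $\mathbf T$ succeeds, $T_j/(\mathbf C\mathbf v)_j$ is within $1$ of $t$. Proposition 1, with design $\mathbf X\mathbf v$ and tolerance $1$, gives $R\ge r(\mathbf X\mathbf v)$. If $\mathbf X\mathbf v=0$, the data carry no information about $t$, and both sides equal $1$.

*The estimator.* Put

$$D(\mathbf b,\mathbf b')=\sum_i\ell\big(y_i-\langle\mathbf x_i,\mathbf b\rangle,\ \tfrac12\langle\mathbf x_i,\mathbf b'-\mathbf b\rangle\big).$$

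Substitution shows that $D(\mathbf b',\mathbf b)=-D(\mathbf b,\mathbf b')$. Let $\mathcal K$ be the set of $\mathbf b$ such that $D(\mathbf b,\mathbf b')\le-1$ whenever $\|\mathbf C(\mathbf b'-\mathbf b)\|_\infty>2a$. By antisymmetry, $\mathbf C\mathcal K$ has sup-norm diameter at most $2a$. Let $\mathbf T$ be its coordinatewise midrange, or zero if $\mathcal K$ is empty. The graph of $\mathcal K$ is closed, so $\mathbf T$ is Borel measurable.

The estimator succeeds whenever $\boldsymbol\beta\in\mathcal K$. As in (8), $D(\boldsymbol\beta,\boldsymbol\beta+2\mathbf v)\le W(\mathbf X\mathbf v)$. Failure therefore implies

$$W(\mathbf X\mathbf v)>-1\quad\text{for some }\mathbf v\text{ with }\|\mathbf C\mathbf v\|_\infty>a.\tag{11}$$

*Truncation.* In terms of the function $m$ of Lemma 2,

$$\ell(z,u)=\begin{cases}\min\{2u(z-u),\ m(u)\},&u>0,\\ \max\{2u(z-u),\ -m(-u)\},&u<0.\end{cases}\tag{12}$$

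When all observations are contaminated, $W(\mathbf u)\ge-n\log(1/\epsilon)$. Hence $R_*\ge\epsilon^{2n}$.

Let $M=2\sqrt{n\Lambda}$ and $U=4n\sqrt\Lambda\ge2M$. The event $E=\{\max|Z_i|\le M\}$ satisfies

$$\mathbb P(E^c)\le ne^{-2n\Lambda}\le\epsilon^{2n}\le R_*.$$

On $E$, every term of $W(\mathbf u)$ is at most $M^2/2=2n\Lambda$. A clean term with $u_i>U$ is at most $-U^2=-16n^2\Lambda$. Thus, on $E$, the inequality $W(\mathbf u)>-1$ forces $u_i\le U$ at every clean observation.

*Discretization.* Let $J=\lceil80n^3\Lambda\rceil$. Cut the real line at the points $jU/J$ for integers $|j|\le J$, and at the points where $n\,m(|u|)$ is a positive integer. Take the resulting intervals open on the left and closed on the right. There are at most $165n^3\Lambda$ cut points.

On each interval, $m(|u|)$ varies by at most $1/n$, and hence so does $\ell(+\infty,u)$. For $|z|\le M$, the same is true of $\ell(z,u)$ on every interval within $(-\infty,U]$, by (12):

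- Within $[-U,U]$, the derivative of $2u(z-u)$ is at most $5U$ in absolute value, and the mesh is at most $1/(5nU)$.
- For $u\le-U$, we have $2u(z-u)\le-U^2$, so $\ell(z,u)=-m(-u)$.

Group the vectors $\mathbf v$ according to the intervals that contain the $n$ numbers $\langle\mathbf x_i,\mathbf v\rangle$. By hyperplane counting, there are at most $(166n^4\Lambda)^p$ classes. From each class that meets $\{\|\mathbf C\mathbf v\|_\infty>a\}$, choose a deterministic representative $\mathbf v'$ in that set.

On $E$, the event (11) implies $W(\mathbf X\mathbf v')>-2$ for some representative. For each representative, Markov's inequality gives

$$\mathbb P(W(\mathbf X\mathbf v')>-2)\le e^2r(\mathbf X\mathbf v')\le e^2R_*.$$

A union bound yields $R\le[1+e^2(166n^4\Lambda)^p]R_*\le8(166n^4\Lambda)^pR_*$. ∎

## References

1. Inan, H. *et al.* Fast and statistically robust cell extraction from large-scale neural calcium imaging datasets. *bioRxiv*, doi:10.1101/2021.03.24.436279 (2021).
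2. Inan, H., Erdogdu, M. A. & Schnitzer, M. J. Robust estimation of neural signals in calcium imaging. *Advances in Neural Information Processing Systems* **30**, 2901–2910 (2017).
3. Huber, P. J. Robust estimation of a location parameter. *Ann Math Stat* **35**, 73–101 (1964).
4. Collins, J. R. Robust estimation of a location parameter in the presence of asymmetry. *Ann Stat* **4**, 68–85 (1976).
5. Fraiman, R., Yohai, V. J. & Zamar, R. H. Optimal robust M-estimates of location. *Ann Stat* **29**, 194–223 (2001).
6. Huber, P. J. Robust confidence limits. *Z Wahrscheinlichkeitstheorie verw Geb* **10**, 269–278 (1968).
7. Huber, P. J. A robust version of the probability ratio test. *Ann Math Stat* **36**, 1753–1758 (1965).
8. Rieder, H. A finite-sample minimax regression estimator. *Statistics* **20**, 211–221 (1989).
9. Zeytinoglu, M. & Mintz, M. Robust fixed size confidence procedures for a restricted parameter space. *Ann Stat* **16**, 1241–1253 (1988).
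10. El Hanchi, A., Maddison, C. J. & Erdogdu, M. A. Minimax linear regression under the quantile risk. *Proceedings of Machine Learning Research* **247** (2024).
11. Zeytinoglu, M. & Mintz, M. Optimal fixed size confidence procedures for a restricted parameter space. *Ann Stat* **12**, 945–957 (1984).
12. Geng, Q. & Viswanath, P. The optimal noise-adding mechanism in differential privacy. *IEEE Trans Inf Theory* **62**, 925–951 (2016).
13. Awan, J. & Vadhan, S. Canonical noise distributions and private hypothesis tests. *Ann Stat* **51**, 547–572 (2023).
14. Chernoff, H. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann Math Stat* **23**, 493–507 (1952).
15. Dembo, A. & Zeitouni, O. *Large Deviations Techniques and Applications*, 2nd edn (Springer, 1998).
16. Matoušek, J. *Lectures on Discrete Geometry* (Springer, 2002).
17. Birgé, L. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann Inst H Poincaré Probab Stat* **42**, 273–325 (2006).
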